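# Meta Learning with Randomly Located Tasks: The Critical Step Size of the MAML ODE

Claude

*Autonomous unpublished manuscript*

## Abstract

The gradient flow of Model-Agnostic Meta-Learning (MAML) is known to converge globally on strongly convex tasks when the inner step size $\alpha$ is small. The permitted step size tends to zero as the tasks become more diverse or their Hessians become rougher. We show that both dependences disappear when the tasks are Gaussian translates of a common loss, and we determine the threshold that replaces them. In dimension $d\ge2$, with smoothness $L$ and condition number $Q$, non-global local minima first appear at
$$\alpha L=\frac{\Omega+o(1)}{\Delta_d(\log Q)}\qquad(Q\to\infty,\ \text{uniformly in } d).$$
Here $\Omega=0.567\ldots$ solves $\Omega=e^{-\Omega}$, and $\Delta_d(\log Q)\asymp\sqrt{d\log Q}+\log Q$ is an explicit chi-square deviation. Below the threshold the flow converges linearly to the global minimum from every initialization, although the MAML loss can be non-convex. For Gaussian translates of an arbitrary pool of losses we find the threshold up to an absolute constant. None of these population guarantees assumes a Lipschitz Hessian.

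## 1 Introduction

Meta-learning uses a collection of related problems to prepare a model for problems it has not yet seen. MAML [5] does this by searching for an initialization from which a gradient step performs well. For a random task loss $f_{\mathcal T}$ on $\mathbb R^d$, the expected loss and the MAML loss are
$$f(w)=\mathbb E f_{\mathcal T}(w),\qquad F(w)=\mathbb E f_{\mathcal T}\big(w-\alpha\nabla f_{\mathcal T}(w)\big).$$
The function $F$ can be non-convex even when every task is $\mu$-strongly convex and $L$-smooth.

Several works give guarantees for this objective. Finn et al. [6] proved strong convexity of $F$ for $\alpha\le\min\{1/(2L),\mu/(8\kappa G)\}$, where $G$ bounds the task gradients and $\kappa$ is the Lipschitz constant of the Hessians. Fallah et al. [4] proved convergence to stationary points. Wang et al. [17] bounded the suboptimality of stationary points by an approximation error, and Molybog and Lavaei [12] showed that benign landscapes persist for sufficiently similar tasks. Collins et al. [3] studied how task geometry affects the MAML solution, notably in linear regression. Mishchenko et al. [11] avoided the Hessian assumption by passing to a different, convex objective.

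The work closest to ours is that of Xu, Chen and Karbasi [18], who introduced the *MAML ODE* $\dot w=-\nabla F(w)$. They proved that $F$ has a unique critical point and that the ODE reaches it at a linear rate. Their conditions include
$$\alpha\lesssim\frac{\mu^{3/2}}{\sqrt L\,\kappa\,\sigma_{\rm tot}},\tag{1.1}$$
where $\sigma_{\rm tot}^2$ bounds the variance of the task gradients.

Condition (1.1) treats task diversity purely as an obstacle. However, tasks in meta-learning are sampled, and a standard model draws their parameters from a Gaussian prior [7]. Irregularities of differently located tasks might then cancel. We therefore ask: *when the tasks are randomly located, up to which step size does the MAML ODE find the global minimum?* Our contributions are the following.

- For Gaussian translates of one loss, we find the critical step size with its leading constant. It is independent of the spread of the tasks, requires no bound on $\kappa$, and depends only logarithmically on $Q=L/\mu$.
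- For Gaussian translates, at scale $s$, of a pool with gradient variance $\sigma^2$, we show that the reciprocal of the critical step size has order $L\sqrt{d\log Q}+L\log Q+\sigma\sqrt Q/s$. The convergence guarantee extends to strongly log-concave translations.
- The lower bounds produce local minima that capture an open set of initializations. For translates of one loss, this is possible in dimension two and impossible in dimension one.
- For losses with bounded continuous third derivatives, both behaviors are inherited by large sampled pools.

## 2 Preliminaries

We first recall two tools. Throughout, $c$ and $C$ denote positive absolute constants, and $\|\cdot\|$ is the Euclidean or operator norm.

**Strongly log-concave measures.** Let $\pi=e^{-V}dx$ be a probability measure with $V\in C^2$ and $I\preceq\nabla^2V\preceq KI$. Every Lipschitz function $g$ satisfies
$$\mathbb E_\pi e^{g-\mathbb E_\pi g}\le e^{\mathrm{Lip}(g)^2/2}\tag{2.1}$$
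[1, Chapter 5]. Hence $\operatorname{Var}g\le\mathrm{Lip}(g)^2$, and a 1-Lipschitz vector field $u$ has $\mathbb E_\pi\|u-\mathbb E_\pi u\|^2\le d$. The *divergence* of $u$ relative to $\pi$ is
$$\delta(u)=\langle\nabla V,u\rangle-\operatorname{div}u.$$
If $h$ and $u$ are $C^1$ with bounded derivatives, integration by parts gives
$$\mathbb E_\pi\langle u,\nabla h\rangle=\mathbb E_\pi[h\,\delta(u)].\tag{2.2}$$
In particular $\mathbb E_\pi\delta(u)=0$. For the standard Gaussian one also has [13, §1.3]
$$\mathbb E\,\delta(u)^2=\mathbb E\|u\|^2+\mathbb E\operatorname{tr}\big((Du)^2\big).\tag{2.3}$$

**Chi-square deviations.** The Chernoff exponent of $\chi^2_d-d$ is the increasing convex function
$$J_d(\zeta)=\tfrac12\big(\zeta-d\log(1+\zeta/d)\big),\qquad\zeta\ge0.$$
We write $\Delta_d$ for its inverse. It obeys the familiar bounds (cf. [2, Chapter 2])
$$\max\{2\sqrt{dk},\,2k\}\le\Delta_d(k)\le2\sqrt{dk}+2k.\tag{2.4}$$
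The first follows from $x-\log(1+x)\le\min\{x,x^2/2\}$. The second follows from $\log(1+y+y^2/2)\le y$ at $y=2\sqrt{k/d}$.

## 3 Main Results

Averaging over random translations is a well-known way to smooth an objective; see, for example, [10]. In MAML, however, the average is taken *after* the inner step. Each task keeps its rough Hessian, so the results of [18] cannot simply be applied to smoothed tasks.

Nor does averaging make $F$ convex. Take the loss $0.505w^2-\sin w$ from the example in [18], and translate it by an $N(0,s^2)$ variable. Differentiation gives
$$F''(w)=-1.01\,\alpha(1-1.01\alpha)e^{-s^2/2}\,w\cos w+O(1)\qquad(|w|\to\infty).$$
Thus $F$ is non-convex for every $s$ and every $\alpha\in(0,1/L)$.

### 3.1 Randomly Located Tasks

Fix finitely many *templates* $\phi_i:\mathbb R^d\to\mathbb R$ with probabilities $p_i>0$. A task is obtained by drawing $i\sim p$ and an independent translation $\theta\sim\pi$:
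$$f_{i,\theta}(w)=\phi_i(w+\theta).$$
Write $F^*=\min F$. We call $F$ **benign with rate $r$** if it has exactly one critical point and every solution of the MAML ODE satisfies
$$F(w(t))-F^*\le e^{-rt}\big(F(w(0))-F^*\big).$$
A **trap** is a bounded open set $O$ with
$$F^*<\inf_OF<\min_{\partial O}F.$$
A trap contains a non-global local minimizer. Solutions starting in the nonempty open set $\{w\in O:F(w)<\min_{\partial O}F\}$ never leave $O$.

### 3.2 Assumptions, Results, and Techniques

**Assumption 3.1.** Each template is $C^2$, with $\mu I\preceq\nabla^2\phi_i\preceq LI$. We set $Q=L/\mu$.

**Assumption 3.2.** With $\bar\phi=\sum_ip_i\phi_i$, we have $\sum_ip_i\|\nabla\phi_i(w)-\nabla\bar\phi(w)\|^2\le\sigma^2$ for all $w$.

**Assumption 3.3.** The translation has mean zero and density $e^{-V}$, where $V\in C^2$ and $s^{-2}I\preceq\nabla^2V\preceq Ks^{-2}I$.

The case $K=1$ is $\theta\sim N(0,s^2I)$. A single template has $\sigma=0$.

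**Theorem 3.4** (Sharp threshold, proof in Appendices C and D). *Let there be one template and let $\theta\sim N(0,s^2I)$. For every $\varepsilon\in(0,1/9]$ there are $Q_\varepsilon,c_\varepsilon>0$ such that the following hold for all $Q\ge Q_\varepsilon$, $d\ge2$ and $s>0$.*

*(a) If $\alpha L\le\dfrac{\Omega-\varepsilon}{\Delta_d(\log Q)}$, then $F$ is benign with rate $\varepsilon\mu$ for every template satisfying Assumption 3.1.*

*(b) For every $\alpha$ in the nonempty range $\dfrac{\Omega+\varepsilon}{\Delta_d(\log Q)}\le\alpha L\le c_\varepsilon$, some template satisfying Assumption 3.1 gives $F$ a trap. This template is $C^\infty$ with bounded third derivatives.*

By (2.4), the critical value of $\alpha L$ is asymptotic to $\Omega/(2\sqrt{d\log Q})$ when $d\gg\log Q$, and to $\Omega/(2\log Q)$ when $d\ll\log Q$. In this model $\sigma_{\rm tot}\ge\mu s\sqrt d$, so the bound (1.1) vanishes as $\kappa s\to\infty$, while our threshold does not change. The earlier conditions can still be less restrictive for nearly quadratic templates, where $\kappa s$ is small.

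**Theorem 3.5** (General pools, proof in Appendices C and D). *Let $Q\ge e$ and*
$$\Lambda=L\sqrt{d\log Q}+L\log Q+\frac{\sigma}{s}\sqrt Q.$$

*(a) Under Assumptions 3.1–3.3, if $\alpha\le c/(\sqrt K\Lambda)$, then $F$ is benign with rate $\mu/9$.*

*(b) Let $K=1$, $d\ge2$ and $Q\ge C$. For all $\sigma\ge0$ and $s>0$, there are a step size $\alpha\le C/\Lambda$ and a pool of at most three templates satisfying Assumptions 3.1 and 3.2 for which $F$ has a trap.*

Letting $s\to0$ in (b), with $\sigma>0$ fixed, shows that the randomness is needed: traps then occur at arbitrarily small step sizes. The restriction $d\ge2$ is also needed, because of the strong unimodality of the Gaussian [9].

**Proposition 3.6** (Dimension one, proof in Appendix C). *For one template satisfying Assumption 3.1, $d=1$ and Gaussian translations, $F$ has a unique critical point for every $\alpha<1/L$.*

**Corollary 3.7** (Sampled pools, proof in Appendix C). *Suppose also that the templates are $C^3$ with bounded third derivatives. Let $F_M$ be the MAML loss of the first $M$ tasks of an i.i.d. sequence. Under part (a) of either theorem, almost surely $F_M$ is benign, with half the stated rate, for all large $M$. If $F$ has a trap, then almost surely so does $F_M$ for all large $M$.*

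As in [18], the convergence proof treats large and small gradients separately. The new ingredient is the curvature bound for small gradients.

**Normalization.** Replace $\phi_i(x)$ by $\phi_i(sx)/(Ls^2)$ and $\theta$ by $\theta/s$. This rescales the argument and value of $F$, and divides rates by $L$. From now on we work with $L=s=1$ and $\mu=1/Q$. In terms of the original parameters, set
$$a=\alpha L,\qquad b=\frac{\sigma}{Ls},\qquad\ell=\log Q,\qquad\tau=\sqrt{d+b^2}.$$
The step size is now $a$, and $\Lambda=\sqrt{d\ell}+\ell+b\sqrt Q$. Conditioning on $\theta$ shows that the task gradients have variance at most $\tau^2$.

### 3.3 Large Gradients: From Local Curvature to Global Convergence

Where $\nabla F$ is large, it controls the gradient of the strongly convex function $f$. It therefore suffices to bound the curvature near critical points.

**Lemma 3.8** (Proof in Appendix A). *Consider either the model above or a finite pool of tasks satisfying Assumption 3.1. Suppose that the gradient variance is at most $\tau^2$, that $F\in C^2$, and that $a\le1/4$. Then*
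$$\|\nabla f\|\le2\|\nabla F\|+4a\tau.\tag{3.1}$$
*If, for some $\omega>0$, we have $\nabla^2F\succeq\omega\mu I$ on $\{\|\nabla F\|\le\sqrt a\,\tau\}$, then $F$ is benign with rate $\min\{2\omega,1/9\}\mu$.*

### 3.4 Small Gradients: Curvature via a Divergence Inequality

Fix a template $\phi$ and a unit vector $v$. Let $h=v^\top\nabla^2\phi\,v$ be its curvature in direction $v$, and let $u(x)=\nabla\phi(x-a\nabla\phi(x))$. The third derivative enters the MAML Hessian only through $-a\langle u,\nabla h\rangle$. By (2.2), its average is $-a\mathbb E[h\,\delta(u)]$.

Since $\mu\le h\le1$, the probability measure proportional to $h\,d\pi$ has density at most $Q$ relative to $\pi$. The next lemma bounds the divergence under any such measure.

**Lemma 3.9** (Divergence inequality, proof in Appendix B). *Let $\nu$ be a probability measure with $d\nu/d\pi\le e^k$. Let $u$ be a $C^1$ vector field with $\|Du\|\le1$ and $\|\mathbb E_\pi u\|\le m$. Then*
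$$\mathbb E_\nu\|u\|^2\le2\big(d+\Delta_d(k)+m^2\big),\qquad\mathbb E_\nu\delta(u)\le\sqrt K\big(\Delta_d(k)+m\sqrt{2k}\big).$$

The same inequality controls how much curvature is lost when the inner step moves $\pi$.

**Lemma 3.10** (Curvature bound, proof in Appendix B). *Let $F_\phi$ be the MAML loss of the translates of one template, and let $a\le1/4$. Fix $w$ and a unit vector $v$, and suppose that $\bar h:=\mathbb E\,v^\top\nabla^2\phi(w+\theta)v\ge e^{-k}$. Put*
$$m=2\big(\|\mathbb E\nabla\phi(w+\theta)\|+a\sqrt d\big),\qquad\hat a=\frac{a\sqrt K}{1-a},$$
$$Z=\hat a\big(\Delta_d(k)+m\sqrt{2k}\big)+2\hat a^2\big(d+\Delta_d(k)+m^2\big).$$
*Then $v^\top\nabla^2F_\phi(w)v\ge\bar h\,(e^{-Z}-Z-2a)$.*

The term $e^{-Z}$ is the fraction of curvature that survives the inner step, and $-Z$ comes from the third derivative. They cancel at $Z=\Omega$.

## 4 Examples Above the Threshold

Two constructions show that these estimates are attained. Both use a fixed smooth function $\psi$ that vanishes on $(-\infty,0]$ and satisfies
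$$0\le\psi''\le1,\qquad\operatorname{supp}\psi''\subseteq[0,1],\qquad\psi''=1\text{ on }[1/4,3/4].$$
In particular, $0\le\psi'\le1$. We write points of $\mathbb R^d$ as $(x,y)\in\mathbb R\times\mathbb R^{d-1}$.

**Curvature on a rare shell.** Let $\eta=1/(3\sqrt\ell)$, $\lambda=1-6\eta$, and
$$\phi(x,y)=\frac\mu2x^2+\frac\lambda2\|y\|^2+\eta P(x,y),\qquad P=\sum_\pm\psi\Big(\sqrt{1+\|y\|^2}-R\pm\eta x\Big).\tag{4.1}$$
We choose $R$ so that the shell $\|y\|\approx R$ has probability somewhat larger than $1/Q$. The shell then supplies almost all the average curvature in the $x$ direction, and the divergence is nearly as large there as Lemma 3.9 permits.

**Curvature in rare tasks.** Let $B=b\sqrt{Q/2}-1$ and
$$\phi_0=\frac\mu2(x^2+\|y\|^2),\qquad\phi_\pm=\phi_0\pm Bx+\tfrac12\psi(\pm x),\tag{4.2}$$
with probabilities $1-2\mu$, $\mu$ and $\mu$. The two rare templates use up the variance budget. They account for the term $\sigma\sqrt Q/s$.

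In both examples, $F$ has negative curvature at the origin once the step size reaches the stated scale. A small linear tilt then produces a trap.

## 5 Conclusions

For Gaussian translates of a strongly convex loss, global convergence of the MAML ODE requires neither similar tasks nor Lipschitz Hessians. The limiting step size is set by the chi-square tail at probability $1/Q$. Our leading constant is asymptotic in $Q$ and concerns one template; for general pools the result is tight up to constants. We leave open the number of tasks needed in Corollary 3.7 and the case of several inner steps.

## A Proof of Lemma 3.8

The gradient comparison follows [4, 18]. The MAML gradient of one task is $(I-aH)(I-a\bar H)\nabla f_{\mathcal T}(w)$, where $H$ is its Hessian at $w$ and $\bar H$ is its average Hessian along the inner step. The matrix product is within $2a$ of $I$. Hence
$$\|\nabla F-\nabla f\|\le2a(\|\nabla f\|+\tau),$$
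which gives (3.1).

The inner step fixes the minimizer of a task and multiplies distances by at least $1-a$. By strong convexity, $F$ is therefore coercive, and every trajectory exists for all time and is bounded.

Let $U=\{\|\nabla F\|\le\sqrt a\tau\}$. Every trajectory enters $U$, because $\int_0^\infty\|\nabla F\|^2dt<\infty$. On $U$,
$$\tfrac{d}{dt}\|\nabla F\|^2\le-2\omega\mu\|\nabla F\|^2.\tag{A.1}$$
The trajectory thus stays in $U$, has finite length, and converges to a critical point. All critical points lie in $U$, so they are nondegenerate local minima and have open basins of attraction. These basins partition the connected space $\mathbb R^d$. Hence there is only one critical point, and it is the global minimizer.

For $w\in U$, integrating (A.1) along the trajectory from $w$ gives
$$F(w)-F^*\le\|\nabla F(w)\|^2/(2\omega\mu).$$
For any $w$, put $\bar w=w-a\nabla f(w)$. Convexity at $\bar w$ and the variance bound give
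$$F(w)\ge f(\bar w)-a\,\mathbb E\langle\nabla f_{\mathcal T}(\bar w),\nabla f_{\mathcal T}(w)-\nabla f(w)\rangle\ge\min f-a\tau^2.$$
Also $F\le f$, by the descent lemma. Outside $U$, (3.1) gives $\|\nabla f\|\le4\|\nabla F\|$, so
$$F-F^*\le\frac{\|\nabla f\|^2}{2\mu}+a\tau^2\le\frac9\mu\|\nabla F\|^2.$$
Thus $\|\nabla F\|^2\ge\min\{2\omega,1/9\}\mu(F-F^*)$ everywhere. Grönwall's inequality gives the rate. ∎

## B Proof of the Curvature Bound

**Proof of Lemma 3.9.** By continuity we may assume $k>0$. Jensen's inequality gives
$$\mathbb E_\nu W\le k+\log\mathbb E_\pi e^W.\tag{B.1}$$
Put $r=1+\Delta_d(k)/d$, so that $k=\frac d2(r-1-\log r)$. Suppose first that $\mathbb E_\pi u=0$.

We linearize the square with an independent standard Gaussian vector $G$, as in [8]. By (2.1), for $\beta\in(0,1)$,
$$\mathbb E_\pi e^{\beta\|u\|^2/2}=\mathbb E_G\mathbb E_\pi e^{\sqrt\beta\langle G,u\rangle}\le\mathbb E_Ge^{\beta\|G\|^2/2}=(1-\beta)^{-d/2}.$$
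Taking $\beta=1-1/r$ in (B.1) yields $\mathbb E_\nu\|u\|^2\le rd$.

For the divergence we use the change-of-variables method associated with Ramer's formula [14, 15]. For $t\in(0,1)$, the map $x\mapsto x-tu(x)$ is a $C^1$ diffeomorphism, so
$$\int e^{-V(x-tu(x))}\det(I-tDu(x))\,dx=1.$$
We have $V(x-tu)\le V-t\langle\nabla V,u\rangle+Kt^2\|u\|^2/2$. Since $|\operatorname{tr}((Du)^j)|\le d$ for all $j$, the power series of the logarithm gives
$$\log\det(I-tDu)\ge-t\operatorname{div}u-d\,q(t),\qquad q(t)=-t-\log(1-t).$$
Consequently $\mathbb E_\pi\exp\big(t\delta(u)-Kt^2\|u\|^2/2\big)\le e^{dq(t)}$, and (B.1) gives
$$t\,\mathbb E_\nu\delta(u)\le k+Kt^2rd/2+d\,q(t).$$
Choose $t=t_1/\sqrt K$ with $t_1=1-r^{-1/2}$. The function $q$ is increasing, and $r-1+t_1^2r=2t_1r$. The right side is therefore at most
$$\tfrac d2(r-1+t_1^2r)-dt_1=t_1\Delta_d(k).$$
Thus $\mathbb E_\nu\delta(u)\le\sqrt K\Delta_d(k)$.

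For a constant field $\bar u$, the same change of variables has determinant one and is valid for all $t>0$. It gives $t\,\mathbb E_\nu\delta(\bar u)\le k+Kt^2\|\bar u\|^2/2$, and hence $\mathbb E_\nu\delta(\bar u)\le\|\bar u\|\sqrt{2Kk}$. Splitting a general field into its mean and its centered part proves both claims. ∎

**Proof of Lemma 3.10.** Translate $\phi$ so that $w=0$. Unlabelled expectations are under $\pi$. Define
$$H=\nabla^2\phi,\qquad h=v^\top Hv,\qquad T(x)=x-a\nabla\phi(x),\qquad a'=\frac a{1-a},$$
$$u=\nabla\phi\circ T,\qquad\tilde u=(1-a)\nabla\phi\circ T^{-1}.$$
The map $T$ is a $C^1$ diffeomorphism, with $T^{-1}(x)=x+a'\tilde u(x)$.

*Step 1: the two fields.* Their Jacobians are
$$Du=(H\circ T)(I-aH),\qquad D\tilde u=\big[(1-a)H(I-aH)^{-1}\big]\circ T^{-1}.\tag{B.2}$$
Both have norm at most one, and $D\tilde u$ is positive semidefinite. For suitable averaged Hessians $H_1,H_2$ we have $u=(I-aH_1)\nabla\phi$ and $\nabla\phi=(I-aH_2)\tilde u/(1-a)$. It follows that
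$$\|u-\nabla\phi\|\le a'\|\nabla\phi\|,\qquad\|\tilde u-\nabla\phi\|\le a'\|\nabla\phi\|.\tag{B.3}$$
Since $\mathbb E\|\nabla\phi\|\le\|\mathbb E\nabla\phi\|+\sqrt d$, the means of both fields have norm at most $m$.

*Step 2: a formula for the Hessian.* Since $F_\phi(w)=\int\phi(Tx)e^{-V(x-w)}dx$, the function $F_\phi$ is $C^2$. We claim that
$$v^\top\nabla^2F_\phi(0)v=A-a\,\mathbb E[h\,\delta(u)],\qquad A=\mathbb E\big\|(H\circ T)^{1/2}(v-aHv)\big\|^2.\tag{B.4}$$
If $\phi$ is smooth with bounded third derivatives, the chain rule gives
$$\partial_v^2(\phi\circ T)=\|(H\circ T)^{1/2}(v-aHv)\|^2-a\langle u,\nabla h\rangle,$$
and (2.2) proves the claim. In general, mollify $\phi$. The mollifications satisfy the same Hessian bounds and converge locally in $C^2$. Both sides of (B.4) converge by dominated convergence, with the derivatives on the left placed on the density.

Since $\|Hv\|^2\le h$, the triangle inequality in $L^2(\pi)$ gives
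$$\Big|\sqrt A-\sqrt{\mathbb E\,h\circ T}\Big|\le a\sqrt{\bar h}.\tag{B.5}$$

*Step 3: the surviving curvature.* A change of variables gives $\mathbb E\,h\circ T=\mathbb E[h\rho]$, where
$$\rho(x)=e^{V(x)-V(x+a'\tilde u(x))}\det(I+a'D\tilde u(x)).$$
Using $0\preceq\nabla^2V\preceq KI$ and $t-t^2/2\le\log(1+t)\le t$ for $t\ge0$, we obtain
$$-a'\delta(\tilde u)-\frac{a'^2}2\big(K\|\tilde u\|^2+d\big)\le\log\rho\le-a'\delta(\tilde u).\tag{B.6}$$
Let $d\nu=(h/\bar h)\,d\pi$, whose density is at most $e^k$. Lemma 3.9 gives $\mathbb E_\nu\log\rho\ge-Z$ and $a\,\mathbb E_\nu\delta(u)\le Z$. By Jensen's inequality, $\mathbb E\,h\circ T\ge\bar he^{-Z}$. Then (B.5) gives
$$A\ge\bar h\,(e^{-Z/2}-a)_+^2\ge\bar h\,(e^{-Z}-2a).$$
Substitution in (B.4) proves the lemma. ∎

## C Proof of the Convergence Guarantees

Under part (a) of either theorem we may assume $a\le1/4$. We bound the Hessian on the set
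$$U'=\{\|\nabla F\|\le3\sqrt a\,\tau\}.$$
Fix $w\in U'$ and a unit vector $v$. By (3.1), $\|\nabla f(w)\|\le8\sqrt a\tau$. Put $b_i=\|\mathbb E\nabla\phi_i(w+\theta)-\nabla f(w)\|$. Jensen's inequality gives $\sum_ip_ib_i^2\le b^2$. For template $i$, the quantity $m$ of Lemma 3.10 satisfies
$$m_i\le17\sqrt a\,\tau+2b_i.\tag{C.1}$$

**Proof of Theorem 3.4(a).** Here $K=1$ and $m\le17\sqrt{ad}$. Since $a\Delta_d(\ell)\le1$, (2.4) gives $a\le1/(2\ell)$ and $a^2d\le1/(4\ell)$. Apply Lemma 3.10 with $k=\ell$. Then
$$Z\le a\Delta_d(\ell)+C\ell^{-1/2}\le\Omega-\varepsilon+C\ell^{-1/2}.$$
For $Z\le\Omega$ we have $e^{-Z}-Z\ge\Omega-Z$. Hence $\nabla^2F\succeq(\varepsilon/2)\mu I$ on $U'$ once $\ell\ge C\varepsilon^{-2}$. Lemma 3.8 completes the proof. ∎

**Proof of Theorem 3.5(a).** Apply Lemma 3.10 to each template with its own level $k_i=\log(1/\bar h_i)\le\ell$. Set $\bar h=\sum_ip_i\bar h_i\ge1/Q$. Since $2x\log(1/x)\le1$ on $(0,1]$, the Cauchy–Schwarz inequality gives
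$$\sum_ip_i\bar h_ib_i\sqrt{2k_i}\le b\sqrt{\bar h}\le b\sqrt Q\,\bar h.$$
Also $\sum_ip_i\bar h_ib_i^2\le b^2\le b^2Q\bar h$. Combining these bounds with (C.1), (2.4), $\ell\ge1$ and $\tau\sqrt\ell\le\Lambda$, we get
$$\sum_ip_i\bar h_iZ_i\le C(\hat a\Lambda+\hat a^2\Lambda^2)\,\bar h.$$
As $e^{-Z}-Z\ge1-2Z$,
$$v^\top\nabla^2F(w)v\ge\bar h\big(1-2a-C\hat a\Lambda-C\hat a^2\Lambda^2\big)\ge\mu/2$$
when $a\sqrt K\Lambda\le c$. Lemma 3.8 applies with $\omega=1/2$. ∎

**Proof of Proposition 3.6.** Put the minimizer of $\phi$ at zero, and let $\Phi=\phi\circ T$. The gradient formula in Appendix A shows that $x\Phi'(x)>0$ for $x\ne0$. Therefore
$$e^{w^2/2}F'(w)=\mathbb E[\Phi'(\theta)e^{w\theta}]$$
is strictly increasing in $w$. So $F'$ has at most one zero, and coercivity provides one. ∎

**Proof of Corollary 3.7.** The sampled MAML losses and their first two derivatives are continuous in $w$. On compact sets they are dominated by a polynomial in $\|\theta\|$. By the uniform law of large numbers [16, Chapter 19], almost surely $F_M\to F$ in $C^2$ on compact sets. The strict inequalities defining a trap therefore persist.

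For the positive statement, eventually $M^{-1}\sum_j\|\theta_j\|^2\le2d$ and each template has empirical frequency at most $2p_i$. Comparing each task gradient with $\nabla\bar\phi(w)$ bounds the empirical variance by $4\tau^2$, for all $w$.

Let $f_M$ be the empirical mean loss and $U_M=\{\|\nabla F_M\|\le2\sqrt a\tau\}$. By (3.1), $\|\nabla f_M\|\le8\sqrt a\tau$ on $U_M$. Since $f_M$ is $\mu$-strongly convex and $\nabla f_M(0)$ converges, the sets $U_M$ eventually lie in one fixed ball. Uniform convergence then gives $U_M\subseteq U'$ for large $M$, with at least half the curvature bound proved above. Apply Lemma 3.8 with $2\tau$ in place of $\tau$. ∎

## D Proof of the Lower Bounds

In this appendix $\pi$ is the standard Gaussian, and $w_1$ is the first coordinate of $w$.

**Lemma D.1** (Tilting). *Let $a\le1/4$. Suppose that the reflection $x\mapsto-x$ permutes the templates and preserves their probabilities, and that $\min_{w_1=0}F>F^*$. Then adding $tx$ to every template produces a trap for all small $t>0$.*

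*Proof.* Let $T_i$ be the inner step of $\phi_i$. The tilted template has MAML loss $\phi_i(T_i\xi-ate_1)+t\big((T_i\xi)_1-at\big)$ at $\xi$. Hence, uniformly in $w$,
$$F_t(w)=F(w)+t\,g(w)+O(t^2),$$
$$g(w)=w_1-a\,\mathbb E\big[\partial_1\phi_i(w+\theta)+\partial_1\phi_i(T_i(w+\theta))\big].$$
The expectation is 2-Lipschitz in $w$, and by symmetry it vanishes when $w_1=0$. Thus $|g(w)-w_1|\le|w_1|/2$.

The function $F$ has mirror-image minimizers $w^\pm$ with $\pm w_1^\pm>0$. For small $t$, the bounded open set
$$O=\Big\{w:\ w_1>0,\ F_t(w)<\min_{w'_1=0}F_t(w')\Big\}$$
contains $w^+$. On its boundary, $F_t$ equals $\min_{w'_1=0}F_t$. On $O$ we have $F_t\ge F^*-O(t^2)$, whereas $F_t(w^-)\le F^*-t|w_1^-|/2+O(t^2)$. So $O$ is a trap. ∎

The tilt changes neither the Hessians nor the gradient variance.

**Proof of Theorem 3.4(b).** Set $z=\Omega+\varepsilon$ and $z'=\Omega+\varepsilon/2$. We first take $a=z/\Delta_d(\ell)$, and use the template (4.1) with
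$$n=d-1,\qquad R^2=n+z'/a.$$
All asymptotic estimates are as $\ell\to\infty$ with $\varepsilon$ fixed, uniformly in $d\ge2$. By (2.4),
$$a=O(1/\ell),\qquad aR=O(\ell^{-1/2}),\qquad R^2\ge\max\{\ell,d/2\}.$$
Direct differentiation gives
$$\|\nabla P\|\le3,\qquad0\preceq\nabla^2P\preceq6I,\qquad\operatorname{tr}\nabla^2P\le4+\frac{2n}{\sqrt{1+\|y\|^2}}.\tag{D.1}$$
Thus $\phi$ satisfies Assumption 3.1 for large $\ell$. It is smooth, with bounded third derivatives. Both $\phi$ and $F$ are even in $x$ and orthogonally invariant in $y$, so their gradients vanish at the origin.

We use the notation of Appendix B with $v=e_1$, so that $h=\mu+\eta P_{xx}$. Let
$$S=\big\{|x|\le3\sqrt\ell,\ \big|\|y\|-R\big|\le2\big\},\qquad N=\eta\,\mathbb E[P_{xx}\mathbf 1_S].$$
The function $P_{xx}$ vanishes outside $S\cup\{|x|>3\sqrt\ell\}$. The second of these sets has probability at most $2\mu^4$.

*Step 1: the shell dominates the curvature.* For large $\ell$, we have $P_{xx}\ge\eta^2$ whenever $|x|\le1$ and $\|y\|\in[R+0.4,R+0.6]$. Fix $\vartheta\in(z'/z,1)$. For $t$ in this interval, $\zeta=t^2-n$ satisfies $a\zeta=z'+o(1)$. Hence $\zeta\le\vartheta\Delta_d(\ell)$ for large $\ell$, and convexity gives $J_d(\zeta)\le\vartheta\ell$.

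Let $\chi_n$ be the density of $\|y\|$. Stirling's formula gives $\chi_n(\sqrt n)\ge c$ for all $n\ge1$. Therefore
$$\chi_n(t)=\chi_n(\sqrt n)\Big(1+\frac\zeta n\Big)^{(n-1)/2}e^{-\zeta/2}\ge\frac{c\,e^{-J_d(\zeta)}}{1+\zeta/d}\ge\frac{c\,e^{-\vartheta\ell}}{1+4\ell}.$$
It follows that $N\ge c\,\ell^{-5/2}e^{-\vartheta\ell}$. Thus $\mu=o(N)$ and $\bar h=N(1+o(1))$.

*Step 2: the divergences on the shell.* Let $\xi=(x,y)\in S$, so that $\|\xi\|=O(R)$. Let $q$ be either $u$ or $\tilde u$. By (B.3) and (D.1),
$$q(\xi)=(\mu x,\lambda y)+O(1).$$
By (B.2), $Dq(\xi)=H(\xi')+O(a)$ in operator norm, where $\xi'$ is $T\xi$ or $T^{-1}\xi$. In either case $\|\xi'-\xi\|=O(aR)=o(1)$. Thus (D.1) gives
$$\operatorname{div}q(\xi)=\mu+\lambda n+O(1+n/R+ad)=\lambda n+O(R).$$
Since $\mu x^2=O(1)$ and $\|y\|^2=R^2+O(R)$,
$$\delta(q)(\xi)=\lambda(R^2-n)+O(R).$$
Together with (B.6), this shows that, uniformly on $S$,
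$$a\,\delta(u)=z'+o(1),\qquad\rho\le e^{-z'}+o(1).\tag{D.2}$$

*Step 3: negative curvature at the origin.* The field $u$ is odd and 1-Lipschitz, so (2.3) gives $\mathbb E\delta(u)^2\le2d$. By the Cauchy–Schwarz inequality, the region $|x|>3\sqrt\ell$ contributes $O(\mu^2)$ to $a\mathbb E[\eta P_{xx}\delta(u)]$. Since $\mathbb E\delta(u)=0$, (D.2) yields
$$a\,\mathbb E[h\,\delta(u)]=N(z'+o(1)).$$
The function $\phi_x$ is odd in $x$ and $0\le\phi_{xx}\le1$, so $|(T\xi)_1|\le|x|$. Hence $T\xi$ falls in the exceptional region with probability at most $2\mu^4$, and
$$\mathbb E\,h\circ T\le\mu+\eta\,\mathbb E[P_{xx}\rho\mathbf 1_S]+2\mu^4\le N(e^{-z'}+o(1)).$$
Because $z'>\Omega$, equations (B.4) and (B.5) give
$$\partial_1^2F(0)\le N\big(e^{-z'}-z'+o(1)\big)<0.$$
In particular, $F(0)>F^*$.

*Step 4: the barrier.* Let $v\perp e_1$ be a unit vector. By symmetry, every critical point of $t\mapsto F(tv)$ is a critical point of $F$. At such a point, apply Lemma 3.10 in direction $v$. The average curvature is at least $\lambda\ge1/e$, so we may take $k=1$. By (C.1), $Z=O(a\sqrt d)=o(1)$, and the second derivative is positive.

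Every critical point of this one-variable function is therefore a strict local minimum. It has only the critical point $t=0$, which is its global minimum. Thus $\min_{w_1=0}F=F(0)>F^*$, and Lemma D.1 produces a trap. This proves the claim at $a=z/\Delta_d(\ell)$ for all $d\ge2$ and all $\ell\ge\ell_0$, where $\ell_0$ depends only on $\varepsilon$.

*Step 5: larger step sizes.* Let $\ell\ge8\ell_0$ and $c_\varepsilon=z/\Delta_2(\ell_0)$. By (2.4), $\Delta_{j+1}(\ell_0)\le\Delta_j(\ell)$ for every $j\ge2$. The intervals $[\Delta_j(\ell_0),\Delta_j(\ell)]$, for $2\le j\le d$, therefore cover the nonempty interval $[\Delta_2(\ell_0),\Delta_d(\ell)]$.

So each $a$ in the stated range equals $z/\Delta_j(\ell')$ for some $2\le j\le d$ and $\ell'\in[\ell_0,\ell]$. Take the template already constructed for $(j,\ell')$, and add $\mu/2$ times the squared norm of the remaining coordinates. This adds a positive definite quadratic in those coordinates, and a constant, to $F$. The product of the trap with a large ball is again a trap. ∎

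**Proof of Theorem 3.5(b).** If $b\sqrt Q\le\sqrt{d\ell}+\ell$, then $\Lambda\le2\Delta_d(\ell)$, and Theorem 3.4(b) with $\varepsilon=1/9$ suffices.

Otherwise, use the pool (4.2). For large $Q$ we have $B\ge\Lambda/4$. The Hessians lie between $\mu I$ and $(\mu+\frac12)I$, and the gradient variance is at most $2\mu(B+1)^2=b^2$. The MAML loss is a function of $x$ plus a positive multiple of $\|y\|^2$, so $\min_{w_1=0}F=F(0)$.

Let $a\le1/4$ and consider $\phi_+$. On the support of $\psi'''$, the first coordinate of $u$ equals $(1-a\mu)B+O(1)$. For a standard normal variable $G$,
$$c_1:=\mathbb E\psi'''(G)=\mathbb E[G\psi''(G)]>0.$$
The chain rule used in (B.4) therefore gives
$$\partial_1^2F_{\phi_+}(0)\le C-c_1aB/4.$$
The same bound holds for $\phi_-$ by symmetry. Choose $a=C'/B$, with an absolute constant $C'$ large enough that the right side is at most $-1$. Then $a\le4C'/\Lambda$, which is at most $1/4$ for large $Q$.

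The template $\phi_0$ contributes at most $\mu$, so $\partial_1^2F(0)\le\mu-2\mu<0$. Hence $F(0)>F^*$, and Lemma D.1 produces a trap. ∎
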